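# Statistical and Computational Thresholds for Algorithmic Subsampling under Multiway Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large a Bernoulli subsample of a multiway clustered array must be to recover the part of the data generated by cluster shocks. The array is separately exchangeable, dissociated and square integrable, with $n$ clusters in each of $K\ge2$ dimensions, and each cell is retained with probability $p\to0$. Consistent recovery for every such array is possible if and only if $np\to\infty$. We give a polynomial-time algorithm that succeeds when $p\ge n^{-\gamma+\eta}$, where $\gamma=K/(2^K-2)$ and $\eta>0$ is arbitrary. When $p\le n^{-\gamma-\eta}$, there are arrays on which no estimator of degree at most $n^{\eta/(4K)}$ improves asymptotically on the zero array. The two thresholds have the same exponent for $K=2$ and different exponents for every $K\ge3$. The exponent $\gamma$ also governs efficient design-unbiased estimation of the full-sample mean and consistent estimation of a regression with nonseparable cluster effects. Subsampling whole slices closes the gap. Our computational lower bounds concern estimators of limited degree, not all polynomial-time algorithms.

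## 1 Introduction

Algorithmic subsampling replaces a large data set by a random part of it. Chiang, Li and Sasaki (2021) study it for two-way clustered data. They retain each cell independently with probability $p$ and show that a suitable choice of $p$ gives a normal limit whether or not the array is degenerate. They also stress the cost in efficiency. With $L$ retained cells and small $p$, subsampling adds about $\Gamma/L$ to the variance of the mean, where $\Gamma$ is the variance of one cell.

Part of $\Gamma$ comes from shocks that cells share. A product–store–week array has shocks to products, stores and weeks, and shocks to each kind of pair. These shocks may interact in any way. We call the conditional mean of a cell given all shared shocks its *cluster component*. A researcher who knew this component could subtract it and pay only for idiosyncratic variation. It is also what a regression must remove when the shared shocks are confounders.

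In this paper, we ask when the cluster component can be recovered from the subsample, and when it can be recovered quickly. We consider square-integrable, separately exchangeable and dissociated arrays with $n$ clusters in each of $K$ dimensions. No smoothness or rank condition is imposed. The answers are governed by two subsample sizes:

| Dimensions | Statistical threshold | Computational threshold |
|---|---|---|
| $2$ | $n$ | $n$ |
| $3$ | $n^2$ | $n^{5/2}$ |
| $4$ | $n^3$ | $n^{26/7}$ |
| $K$ | $n^{K-1}$ | $n^{K-K/(2^K-2)}$ |

Recovery for every law is possible exactly when $L$ is of larger order than the statistical threshold. If $L$ exceeds the computational threshold by a power of $n$, one polynomial-time algorithm recovers the cluster component under every law. If $L$ falls short of it by a power of $n$, there are laws under which all estimators of low degree fail. Here an estimator has low degree if it is a sum of terms, each using at most a small power of $n$ observations. Such lower bounds are standard evidence of computational hardness, although they do not prove it.

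With three or more dimensions, a Bernoulli subsample can therefore contain information that low-degree methods cannot extract. We show two consequences. First, under some laws these methods cannot reduce the efficiency loss of the subsample mean while remaining design-unbiased, even though most of that loss is statistically avoidable. Second, they cannot consistently estimate a regression coefficient that is consistently estimable from the same subsample. Both problems are caused by the sampling scheme. If part of the budget is spent on whole slices of the array, a polynomial-time algorithm reaches the statistical threshold.

**Relation to the Literature:** Lee and Ng (2020) survey algorithmic subsampling for econometrics. Menzel (2021) and Davezies, D'Haultfœuille and Guyonvarch (2021) develop inference for exchangeable arrays. Hounyo, Lin, Song and Wang (2026) study a different efficiency cost, that of uniformly exact two-way inference.

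For $K=2$, recovery is a form of graphon estimation or matrix completion (Chatterjee, 2015; Gao, Lu, Ma and Zhou, 2016). Our least squares estimator adapts the block-model method of that literature. Kallenberg (1999) estimates the law of a fully observed array. For $K\ge3$, the algorithmic results we know of attach latent variables to single indices only (Barak and Moitra, 2016; Balasubramanian, 2021; Fu and Sohn, 2026). In that setting the conjectured computational threshold for three-way completion is $n^{3/2}$. Multiway clustering also allows shocks to pairs and larger groups of indices. To our knowledge, neither a polynomial-time recovery guarantee at sparse sampling rates nor a matching lower bound was known for this general model.

Our algorithm builds on the energy increment method of Frieze and Kannan (1999), with the box norms and dual functions of Tao (2006) and Gowers (2007). We iterate the dual function along a chain of boxes. This is analogous to counting long paths in sparse graphs (Hopkins and Steurer, 2017). For the low-degree framework, see Schramm and Wein (2022).

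The lower bound rests on a version of the balanced lower bound theorem of Goff, Klee and Novik (2011) and Klee and Novik (2016). We follow their rigidity argument, which Oba (2023) extended to minimal cycles. The exponent has appeared in combinatorics. Babson, Hoffman and Kahle (2011) and Dotterrer, Guth and Kahle (2018) find transitions at $n^{5/2}$ triangles in two-dimensional complexes. Newman and Pavelka (2024) obtain the general exponent in a conditional lower bound for the Turán number of spheres.

**Organization:** Section 2 presents the recovery procedures and the lower bounds. Sections 3 and 4 apply them to the mean and to regression. Section 5 concludes. Proofs are in the appendix.

## 2 Recovery from a Multiway Algorithmic Subsample

Fix $K\ge2$, and let $[n]=\{1,\dots,n\}$ and $I=[n]^K$. Elements of $I$ are *cells*. For a cell $x$, we write $x_a$ for its coordinates in $a\subseteq[K]$ and $x_{-j}$ for all its coordinates but the $j$th. For arrays on $I$, let $\langle f,g\rangle=n^{-K}\sum_x f(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$. Limits are taken as $n\to\infty$. Throughout,
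$$\gamma=\gamma_K=\frac{K}{2^K-2},$$
$\eta>0$ is fixed, and constants $C$ depend only on $K$ and $\eta$.

**Assumption 1 (Sampling).** *The observations are $W_x=w\big((U_{a,x_a})_{\emptyset\ne a\subseteq[K]}\big)$, where the variables $U$ are i.i.d. uniform on $[0,1]$, the Borel function $w$ does not depend on $n$, and $E|W_x|^2<\infty$.*

By the Aldous–Hoover–Kallenberg representation (Kallenberg, 2005, Chapter 7), this covers the law of every square-integrable, separately exchangeable and dissociated array.

The *cluster shocks* are the variables $U_{a,x_a}$ with $a\ne[K]$. Let $\mathcal U$ be the $\sigma$-field they generate. For a scalar coordinate $Y_x$ of $W_x$, define
$$\Theta_x=E[Y_x\mid\mathcal U],\qquad \varepsilon_x=Y_x-\Theta_x,\qquad \Gamma_\varepsilon=E[\varepsilon_x^2].$$
The array $\Theta$ is the cluster component. Given $\mathcal U$, the $\varepsilon_x$ are independent with mean zero.

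A *design of rate $p$* is a random set $\Omega\subseteq I$, independent of the array, such that $0<P(x\in\Omega)\le p$ for every $x$. The *Bernoulli design* includes each cell independently with probability $p$. We set $L=pn^K$ and assume $p=p_n\to0$. An estimator may use $\Omega$, the observations in $\Omega$, and auxiliary randomness independent of the array. Running time counts arithmetic operations.

A Bernoulli sample of rate $p$ can be split into independent Bernoulli *layers* whenever their rates sum to at most $p$. To do so, thin the sample to the rate of the union of the layers. Then draw the memberships of each remaining cell, conditionally on its belonging to some layer.

### 2.1 The Recovery Procedures

We first describe three schemes for a fixed array $y\in[-1,1]^I$. Each returns an array $\hat m\in[-1,1]^I$. Let $\mathcal G_k$ be the class of block arrays
$$G(x)=g\big(c_1(x_{-1}),\dots,c_K(x_{-K})\big),\qquad c_j:[n]^{K-1}\to[k],\quad g:[k]^K\to[-1,1].$$

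**Scheme A (Bernoulli design, $np\to\infty$, exhaustive search).** Let $k_n=\lfloor(np)^{1/(2K)}\rfloor$. Minimize $\sum_{x\in\Omega}(y(x)-G(x))^2$ over those $G\in\mathcal G_{k_n}$ whose values are multiples of $1/k_n$.

The other two schemes use an operator built from boxes. For cells $x,z$ and $\omega\in\{0,1\}^K$, let $(x,z)^\omega$ be the cell whose $j$th coordinate is $x_j$ if $\omega_j=0$ and $z_j$ if $\omega_j=1$. For an array $R$, define
$$(T_Rh)(x)=n^{-K}\sum_{z\in I}\ \prod_{\omega\ne\mathbf 0,\mathbf 1}R\big((x,z)^\omega\big)\,h(z).$$
With $x^0=x$, its powers satisfy
$$(T_R^tR)(x)=n^{-Kt}\sum_{x^1,\dots,x^t\in I}R(x^t)\prod_{l=1}^t\ \prod_{\omega\ne\mathbf 0,\mathbf 1}R\big((x^{l-1},x^l)^\omega\big).\tag{2.1}$$
Each summand has $J=t(2^K-2)+1$ factors.

Given integers $B,t$ and a rate $q$, start from the partition $\mathcal P_0=\{I\}$. For $s=0,\dots,B$, do the following.

1. Take a new Bernoulli layer $Z$ of rate $q$. On each part $P\in\mathcal P_s$, set $\hat m_s$ equal to $(q|P|)^{-1}\sum_{x\in P}Z_xy(x)$, clipped to $[-1,1]$. If $s=B$, return $\hat m=\hat m_B$.
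2. Let $R_s=(y-\hat m_s)/2$, which is known at every sampled cell. From new draws, compute an estimate $\hat g_s$ of $g_s=T_{R_s}^tR_s$ on all of $I$.
3. Round $\hat g_s$ to the nearest point of $\{-1,-1+1/B,\dots,1\}$ to get $\tilde g_s$. Let $\mathcal P_{s+1}$ be the common refinement of $\mathcal P_s$ and the level sets of $\tilde g_s$.

**Scheme B (Bernoulli design, $p\ge n^{-\gamma+\eta}$).** Let $t$ be the smallest even integer that is at least $2/\eta$. Set $B=\lfloor\sqrt{\log n}\rfloor$ and $q=p/((B+1)(J+1))$. In step 2, assign a new layer $Z$ of rate $q$ to each of the $J$ factors in (2.1), and replace $R$ in that factor by $ZR_s/q$. This takes $t$ matrix–vector products, so the total time is $n^{2K+o(1)}$.

**Scheme C (slice design, $np\to\infty$).** Set $t=1$, $B=\lfloor\min\{np/(2K),\log n\}^{1/2}\rfloor$ and $q=p/(2B+2)$. In step 2, draw $B$ new independent uniform cells $z$. For each of them, read the $K$ slices $\{x:x_j=z_j\}$. Let $\hat g_s(x)$ be the average of $\prod_{\omega\ne\mathbf 0}R_s((x,z)^\omega)$ over these $z$. All draws can be made in advance, and the design has rate $p$ because $B^2K/n+p/2\le p$. The total time is $n^{K+o(1)}$.

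The exponent $\gamma$ is already visible in Scheme B. A row of the estimated operator has about $n^Kq^{2^K-2}$ nonzero entries. This number is large exactly when $q\gg n^{-\gamma}$.

**Lemma 1 (Oracle Inequality).** *For each scheme, all large $n$, every $y\in[-1,1]^I$ and every $k\ge1$,*
$$E\|y-\hat m\|^2\le\min_{G\in\mathcal G_k}\|y-G\|^2+k^Kr_n.$$
*Here $r_n=C/k_n$ for Scheme A, and $r_n=CB^{-1/(2^{K+1}t)}$ for Schemes B and C.*

To handle unbounded data, let $\tau=\log(2+k_n)$ in Scheme A and $\tau=\log(2+B)$ in Schemes B and C. Write $[Y]_\tau$ for $Y$ clipped to $[-\tau,\tau]$. Run the scheme on $y=[Y]_\tau/\tau$, and set $\hat\Theta=\tau\hat m$. No step uses the law of the array.

**Theorem 1 (Recovery).** *Suppose that Assumption 1 holds. Under each of Schemes A, B and C, with its stated condition on $p$,*
$$E\|\hat\Theta-\Theta\|^2\to0.$$

Proofs are in Appendices A.1 and A.2.

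### 2.2 The Lower Bounds

A statistic has *degree at most $D$* if, for each value of $\Omega$ and of the auxiliary randomness, it is a finite sum of functions that each depend on at most $D$ sampled observations. The functions may depend on $\Omega$ in any way. The class includes all polynomials of degree at most $D$ in the observations, whatever the cost of computing their coefficients.

**Assumption 2 (Sparse Subsample).** *The design is Bernoulli with $p\le n^{-\gamma-\eta}$, and $D=\lfloor n^{\eta/(4K)}\rfloor$.*

A *line* is a set of $n$ cells that agree in all coordinates but one. Attach an independent fair sign $\sigma_{j,x_{-j}}$ to each line. For $\rho\in[0,1]$, let $P_\rho$ be the law of
$$Y_x=\chi_x\xi_x,\qquad \chi_x=\prod_{j=1}^K\sigma_{j,x_{-j}},$$
where the $\xi_x$ are further independent signs with mean $\rho$. This law satisfies Assumption 1 with $\Theta=\rho\chi$ and $\Gamma_\varepsilon=1-\rho^2$. It is a $K$-way sign version of the degenerate nonseparable design in the simulations of Chiang, Li and Sasaki (2021).

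**Theorem 2 (Limits to Recovery).**

*(i) There is a law satisfying Assumption 1 under which $E\|\hat\Theta-\Theta\|^2\ge3^{-np}/4$ for every design of rate $p$ and every estimator.*

*(ii) Suppose that Assumption 2 holds. Under $P_\rho$, every estimator whose entries have degree at most $D$ satisfies $E\|\hat\Theta-\Theta\|^2\ge\rho^2(1-o(1))$.*

*(iii) Suppose that the design is Bernoulli with $p\ge n^{-\gamma+\eta}$, and fix $\rho>0$. There is an estimator, depending on $\rho$, whose entries have degree at most $C$ and which satisfies $E\|\hat\Theta-\Theta\|^2\to0$ under $P_\rho$.*

Part (i) shows that the condition $np\to\infty$ in Schemes A and C is necessary. The bound in part (ii) is the risk of the zero array. Part (iii) shows that $\gamma$ is the exact exponent within the low-degree class. The case relevant to computational hardness is $0<\rho<1$, since Gaussian elimination modulo two applies when $\rho=1$.

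The proof of part (ii) is combinatorial. A *cycle* is a set of cells that meets every line in an even number of cells. A *circuit* is a minimal nonempty cycle, and every cycle is a disjoint union of circuits. Averaging over the signs gives
$$E\prod_{x\in A}\chi_x=\mathbb 1\{A\text{ is a cycle}\}.\tag{2.2}$$

Within a set $A$, call two cells equivalent if they are equal or lie on a common circuit contained in $A$. This is an equivalence relation, whose classes are the components of a binary matroid (Oxley, 2011, Section 4.1). We call $A$ *connected* if it has one class and at least two cells. Circuits are connected. No cycle has one or two cells, so a connected set has at least three.

A *vertex* of $A$ is a pair $(j,i)$ such that $x_j=i$ for some $x\in A$. Let $v(A)$ be the number of vertices.

**Lemma 2 (Size of Connected Sets).** *Every connected set $A$ satisfies $v(A)-K\le\gamma_K(|A|-2)$.*

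Equality holds for the $2^K$ corners of a box, and for the cycles formed by gluing boxes in a chain as in (2.1). Thus the configurations used by Scheme B are extremal. Proofs are in Appendices A.3 and A.4.

## 3 Application to the Subsample Mean

Let $\bar Y=n^{-K}\sum_xY_x$ be the full-sample mean. Call a statistic $F$ *design-unbiased* if $E[F\mid (W_x)_{x\in I}]=\bar Y$ almost surely. Such a statistic satisfies
$$E(F-EY_x)^2=\operatorname{Var}(\bar Y)+E(F-\bar Y)^2,$$
so the second term is exactly the cost of subsampling.

We use a difference estimator. Compute $\hat\Theta$ from a pilot design of rate $p_0$. For Schemes A and C, take $p_0=p/\sqrt{np}$. For Scheme B, take $p_0=pn^{-\eta/2}$ and replace $\eta$ by $\eta/2$. With an independent Bernoulli layer $Z$ of rate $p_1=p-p_0$, define
$$\hat\mu=\frac1{n^K}\sum_x\hat\Theta_x+\frac1{p_1n^K}\sum_xZ_x(Y_x-\hat\Theta_x).$$

**Theorem 3 (The Cost of Subsampling).** *Suppose that Assumption 1 holds.*

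*(i) For every design of rate $p$, every design-unbiased $F$ satisfies $L\,E(F-\bar Y)^2\ge(1-p)\Gamma_\varepsilon$.*

*(ii) Under each of Schemes A, B and C, with its stated condition on $p$, the estimator $\hat\mu$ is design-unbiased, and*
$$L\,E(\hat\mu-\bar Y)^2\to\Gamma_\varepsilon,\qquad \sqrt L(\hat\mu-\bar Y)\xrightarrow{d}N(0,\Gamma_\varepsilon).$$

*(iii) Under Assumption 2 and $P_\rho$, every design-unbiased $F$ of degree at most $D$ satisfies $L\,E(F-\bar Y)^2\ge1-o(1)$.*

Part (i) is the bound of Godambe and Joshi (1965), applied conditionally on the cluster shocks. Part (iii) is attained by the plain subsample mean $L^{-1}\sum_{x\in\Omega}Y_x$. For $K\ge3$ and $n^{-1}\ll p\le n^{-\gamma-\eta}$, that mean is therefore optimal under $P_\rho$ among design-unbiased estimators of low degree. Yet its subsampling cost exceeds the attainable one by the factor $1/(1-\rho^2)$, which can be arbitrarily large.

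If the target is $\bar Y$, the subsampling cost is the whole error. If the target is $EY_x$, the improvement is of first order only when $\operatorname{Var}(\bar Y)=O(1/L)$. At these subsample sizes, that requires a degenerate array. A proof of Theorem 3 is in Appendix C.1.

## 4 Application to Regression with Nonseparable Cluster Effects

Let $W_x=(Y_x,X_x^T)^T$, and consider
$$Y_x=X_x^T\beta+\alpha_x+u_x,\qquad E[u_x\mid\mathcal U]=0,\qquad E[X_xu_x]=0.\tag{4.1}$$
Here $\alpha_x$ is an unknown square-integrable function of the cluster shocks attached to $x$, and it may be correlated with $X_x$. For $K=3$, this includes additive effects $a_{ij}+b_{ik}+c_{jk}$, products $a_{ij}b_{ik}c_{jk}$, and any other interaction of such shocks. Freeman and Weidner (2023) study a smooth two-way version with a full sample.

Write $\ddot X_x=X_x-E[X_x\mid\mathcal U]$, and define $\ddot Y_x$ in the same way. If $Q=E[\ddot X_x\ddot X_x^T]$ is nonsingular, then (4.1) holds exactly when
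$$\beta=Q^{-1}E[\ddot X_x\ddot Y_x],\qquad \alpha_x=E[Y_x-X_x^T\beta\mid\mathcal U].$$

To estimate $\beta$, apply one of the schemes at rate $p/2$ to each coordinate of $W$, using the same design for all coordinates. In Scheme B, replace $\eta$ by $\eta/2$. On an independent Bernoulli layer of rate $p/2$, regress the residuals of $Y$ on those of $X$. Call the result $\hat\beta$.

**Theorem 4 (Estimation of the Slope).**

*(i) Suppose that Assumption 1 holds and $Q$ is nonsingular. Under each of Schemes A, B and C, with its stated condition on $p$, we have $\hat\beta\xrightarrow{P}\beta$.*

*(ii) There are two laws with binary $Y_x$ and binary scalar $X_x$, depending only on $K$ and $\eta$, that satisfy the conditions of part (i) and have slopes $\beta_0\ne\beta_1$. Under Assumption 2, with probability tending to one over $\Omega$, every set of at most $D$ sampled observations has the same distribution under both laws. Consequently, every $F$ of degree at most $D$ satisfies*
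$$\max_{j=0,1}E_j(F-\beta_j)^2\ge(1-o(1))\,(\beta_0-\beta_1)^2/4.$$

For example, take a three-way array and a Bernoulli subsample of about $n^{9/4}$ cells. The slope is consistently estimable, but no estimator of degree $n^{1/48}$ is consistent in mean square under both laws. With a slice design of the same size, a polynomial-time estimator is consistent. A proof is in Appendix C.2.

## 5 Conclusion

For exchangeable arrays with $n$ clusters in each dimension, we have found the statistical and low-degree thresholds for recovering the cluster component from a Bernoulli subsample. They are $n^{K-1}$ cells and, up to arbitrarily small powers of $n$, $n^{K-K/(2^K-2)}$ cells. A polynomial-time algorithm attains the latter exponent under every square-integrable law. As $K$ grows, that exponent rapidly approaches the exponent of the full array. A researcher who can choose the design and wants to remove nonseparable cluster effects should therefore retain some whole slices.

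Three limitations remain. The lower bounds do not cover all polynomial-time algorithms. The recovery guarantees are asymptotic, their error bounds decrease slowly, and the algorithms have not been tuned for practical speed. Finally, we prove consistency of $\hat\beta$ but not a limit distribution.

# Appendix

## A Proofs of the Main Results

### A.1 Proof of Lemma 1

**Scheme A.** Let $H$ be the logarithm of twice the number of candidates. Then
$$H\le C\,(n^{K-1}+k_n^K)\log(2k_n+1).$$
Since $k_n^{2K}\le np\le n$, we have $H/L\le C/k_n^2$.

For a fixed candidate $G$, the difference between $L^{-1}\sum_{x\in\Omega}(y(x)-G(x))^2$ and $\|y-G\|^2$ is a sum of independent centered terms. They are bounded by $4/L$, and their total variance is at most $16/L$. Bernstein's inequality and a union bound show that the expected maximum absolute difference is at most
$$C\big(\sqrt{H/L}+H/L\big)\le C/k_n.$$
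If $k\le k_n$, every member of $\mathcal G_k$ is uniformly within $1/k_n$ of a candidate, and the claim follows. If $k>k_n$, the claim is trivial because we may take $k^Kr_n\ge4$.

**Schemes B and C.** Let $m_s$ be the array of exact averages of $y$ over the parts of $\mathcal P_s$.

*Step 1: estimation errors.* Since $|\mathcal P_s|\le(2B+1)^B=n^{o(1)}$ and clipping cannot increase the error,
$$E\|\hat m_s-m_s\|^2\le\frac{(2B+1)^B}{qn^K}\le\frac1B\tag{A.1}$$
for large $n$. We also have
$$E\|\hat g_s-g_s\|^2\le1/B.\tag{A.2}$$
For Scheme B, this follows from Lemma 4, applied conditionally on the earlier layers. For Scheme C, $\hat g_s(x)$ is conditionally an average of $B$ independent variables in $[-1,1]$ with mean $g_s(x)$.

*Step 2: the box norm.* Define $\|R\|_\square=\langle R,T_RR\rangle^{1/2^K}$. Applying Cauchy–Schwarz once in each coordinate gives the standard inequality
$$\Big|\Big\langle R,\prod_{j=1}^K h_j\Big\rangle\Big|\le\|R\|_\square$$
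whenever $|h_j|\le1$ and $h_j$ does not depend on $x_j$ (Gowers, 2007). Each $G\in\mathcal G_k$ is a sum of $k^K$ such products. Hence
$$|\langle R,G\rangle|\le k^K\|R\|_\square.\tag{A.3}$$

The operator $T_R$ is symmetric, because exchanging $x$ and $z$ replaces $\omega$ by $\mathbf 1-\omega$. If $|R|\le1$, the spectral measure of $R$ for $T_R$ has mass $\|R\|^2\le1$. For even $t$, Hölder's inequality therefore gives
$$\langle R,T_R^tR\rangle\ge\|R\|_\square^{2^Kt}.\tag{A.4}$$
For $t=1$, this holds with equality.

*Step 3: the residual is small in box norm on average.* Since $|g_s|\le1$, we have $|\tilde g_s-g_s|\le|\hat g_s-g_s|+1/B$. Since $\tilde g_s$ is constant on the parts of $\mathcal P_{s+1}$,
$$\langle R_s,\tilde g_s\rangle=\tfrac12\langle m_{s+1}-\hat m_s,\tilde g_s\rangle\le\tfrac12\|m_{s+1}-m_s\|+\tfrac12\|m_s-\hat m_s\|.$$
Together with (A.4), these give
$$\|R_s\|_\square^{2^Kt}\le\tfrac12\|m_{s+1}-m_s\|+\tfrac12\|m_s-\hat m_s\|+\|\hat g_s-g_s\|+1/B.$$
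The partitions are nested, so $\sum_{s<B}\|m_{s+1}-m_s\|^2\le\|y\|^2\le1$. Average over $s$, and use (A.1), (A.2) and Jensen's inequality. This yields
$$\frac1B\sum_{s<B}E\|R_s\|_\square\le CB^{-1/(2^{K+1}t)}.\tag{A.5}$$

*Step 4: comparison with a block array.* Let $G\in\mathcal G_k$. By orthogonality and (A.3),
$$\begin{aligned}\|y-m_s\|^2&=\langle y-m_s,y-G\rangle+\langle y-m_s,G\rangle\\&\le\tfrac12\|y-m_s\|^2+\tfrac12\|y-G\|^2+2k^K\|R_s\|_\square+\|\hat m_s-m_s\|.\end{aligned}$$
Moreover, $\|y-m_B\|\le\|y-m_s\|$ and $\|y-\hat m_B\|^2=\|y-m_B\|^2+\|m_B-\hat m_B\|^2$. Thus, for each $s<B$,
$$\|y-\hat m_B\|^2\le\|y-G\|^2+4k^K\|R_s\|_\square+2\|\hat m_s-m_s\|+\|\hat m_B-m_B\|^2.$$
Average over $s$ and apply (A.1) and (A.5). ∎

### A.2 Proof of Theorem 1

Let $V_{j,x}$ collect the shocks $U_{a,x_a}$ with $j\notin a$. It depends on $x$ only through $x_{-j}$, and $\Theta_x$ is a function of $(V_{1,x},\dots,V_{K,x})$.

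Partition the range of each $V_{j,x}$ into $k$ dyadic cubes of equal size. Let $G_x$ be the conditional expectation of $\Theta_x$ given the $K$ cubes that contain these vectors. By martingale convergence, $E(\Theta_x-G_x)^2$ tends to zero as the cubes are refined.

For fixed $k$, the array $G$ takes values in a fixed finite set. Hence $G/\tau\in\mathcal G_k$ for large $n$. Lemma 1, applied conditionally on all the shocks, gives
$$E\|[Y]_\tau-\hat\Theta\|^2\le E\|[Y]_\tau-G\|^2+k^K\tau^2r_n.$$
Now $\tau^2r_n\to0$ and $E\|Y-[Y]_\tau\|^2\to0$. Also $E\|Y-G\|^2=\Gamma_\varepsilon+E(\Theta_x-G_x)^2$. Letting first $n$ and then $k$ tend to infinity, we obtain
$$\limsup_nE\|Y-\hat\Theta\|^2\le\Gamma_\varepsilon.\tag{A.6}$$

Put $\Delta^2=E\|\Theta-\hat\Theta\|^2$. If $x\notin\Omega$, then $\varepsilon_x$ has mean zero given $\mathcal U$, the design, the auxiliary randomness and the sampled observations. Only sampled cells therefore contribute to $E\langle\varepsilon,\Theta-\hat\Theta\rangle$. By Cauchy–Schwarz, its absolute value is at most $\sqrt{p\Gamma_\varepsilon}\,\Delta$. Hence
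$$E\|Y-\hat\Theta\|^2\ge\Gamma_\varepsilon+\Delta^2-2\sqrt{p\Gamma_\varepsilon}\,\Delta.$$
Since $p\to0$, (A.6) implies $\Delta\to0$. ∎

### A.3 Proof of Lemma 2

The statement does not involve $n$, so we may introduce new indices freely. For a vertex $u=(j,i)$, define the *link*
$$A_u=\{x_{-j}:x\in A,\ x_j=i\},$$
a set of cells in dimension $K-1$. Every link of a cycle is a cycle.

Let $\mathsf G(A)$ be the graph on the vertices of $A$ in which two vertices are adjacent if some cell of $A$ contains both. For $T\subseteq[K]$, let $\mathsf G_T(A)$ be the subgraph induced by the vertices $(j,i)$ with $j\in T$.

*Step 1: rigidity.* We claim that $\mathsf G_T(A)$ is generically rigid in $\mathbb R^3$ whenever $K\ge3$, $|T|=3$ and $A$ is connected.

The circuits of $A$ through a fixed cell cover $A$, and their graphs $\mathsf G_T$ share three vertices. By Lemma 3(ii), it suffices to prove the claim when $A$ is a circuit. For $K=3$, this is Lemma 3(i).

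For $K>3$, we use induction. Choose $j\notin T$. Decompose the link of each vertex $(j,i)$ into disjoint circuits, and list all of these circuits, with multiplicity, as $A_1,\dots,A_b$. Each $\mathsf G_T(A_l)$ is rigid by induction, and their union is $\mathsf G_T(A)$.

Join two members of the list if they share a cell. Consider one connected component of the resulting graph, and the cells of $A$ that correspond to its members. These cells form a cycle:

- A line in a direction other than $j$ meets them evenly, because each $A_l$ is a cycle.
- A line in direction $j$ meets them either in all of its cells of $A$ or in none.

By minimality of $A$, there is only one component. Members that share a cell share three vertices in the dimensions $T$. Repeated use of Lemma 3(ii) proves the claim.

Let $e$ be the number of edges of $\mathsf G(A)$, and let $v=v(A)$. Sum the inequality in Lemma 3(iii) over all triples $T$. Each edge is counted $K-2$ times and each vertex $\binom{K-1}2$ times. Thus
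$$2e\ge(K-1)(3v-2K).\tag{A.7}$$

*Step 2: reduction to connected links.* Let $K\ge3$, and suppose that the link of $u=(j,i)$ has more than one class. Replace $i$ by a different new index on each class. This gives a set $A'$ with $|A'|=|A|$ and $v(A')>v(A)$.

The natural bijection between $A$ and $A'$ preserves cycles in both directions:

- Counts on lines in direction $j$ are unchanged.
- Merging the new indices adds even counts on the other lines, so a cycle of $A'$ gives a cycle of $A$.
- The link at $u$ of a cycle of $A$ is a disjoint union of circuits of $A_u$, each lying in one class. Its part in each class is thus a cycle, so a cycle of $A$ gives a cycle of $A'$.

In particular, $A'$ is connected. Since $v(A)\le K|A|$, repeated splitting must stop. It suffices to prove the lemma for the resulting set, in which every link has one class. Every cell lies on a circuit, so each link contains a nonempty cycle. We may therefore assume that all links are connected.

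*Step 3: induction on $K$.* For $K=2$, the set $A$ is the edge set of a bipartite graph with minimum degree at least two. Hence $v(A)\le|A|$, which is the claim.

For $K\ge3$, put $h=2^{K-1}-2$. The induction hypothesis gives
$$|A_u|\ge2-h+\frac{h}{K-1}\,v(A_u)$$
for each vertex $u$. We have $\sum_u|A_u|=K|A|$ and $\sum_uv(A_u)=2e$. Summing over $u$ and using (A.7),
$$K|A|\ge(2-h)v+h(3v-2K)=(2^K-2)(v-K)+2K.$$
This rearranges to the claim. ∎

### A.4 Proof of Theorem 2

*(i)* Let $Y_x=\sigma_{1,x_{-1}}\xi_x$ with $P(\xi_x=1)=3/4$, so that $\Theta_x=\sigma_{1,x_{-1}}/2$. Suppose that $r$ cells are sampled on the line $(1,x_{-1})$. The posterior odds of its sign lie in $[3^{-r},3^r]$. The posterior variance of that sign is therefore at least
$$\frac{4\cdot3^r}{(1+3^r)^2}\ge3^{-r}.$$
Since $Er\le np$, Jensen's inequality gives the result.

*(ii)* Call $x$ *reachable* if $x\in\Omega$, or if $\Omega\cup\{x\}$ contains a circuit through $x$ with at most $D+1$ cells. By Lemma 5(i),
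$$P(x\text{ is reachable})\le p(1+o(1))\tag{A.8}$$
uniformly in $x$.

Condition on $\Omega$ and on the auxiliary randomness. The observations are signs, so a statistic of degree at most $D$ is a linear combination of products $\prod_{z\in A}Y_z$ with $A\subseteq\Omega$ and $|A|\le D$. If $x$ is not reachable, then no such $A\cup\{x\}$ is a cycle. By (2.2), every such statistic is then orthogonal to both $\chi_x$ and $Y_x$. In particular, the conditional risk of $\hat\Theta_x$ is at least $E\Theta_x^2=\rho^2$. Now apply (A.8).

*(iii)* Take $t$ and $J$ as in Scheme B. Estimate $g=T_Y^tY$ by $\hat g$ as in that scheme, using $J$ layers of rate $p/J$. Each $\hat g(x)$ has degree at most $J$, and $E\|\hat g-g\|^2\to0$ by Lemma 4.

The product of $\chi$ over the $2^K$ corners $(x,z)^\omega$ equals one, because each line sign appears an even number of times. The product of $\chi$ over the $J$ cells in a summand of (2.1) therefore telescopes to $\chi_x$. Hence $g(x)=\chi_x\bar\xi_x$, where $\bar\xi_x$ is the average over chains of the product of the corresponding $J$ variables $\xi$.

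For two independent uniform chains starting at $x$, all $2J$ cells are distinct with probability $1-O(1/n)$. It follows that $E(\bar\xi_x-\rho^J)^2=O(1/n)$. The estimator $\rho^{1-J}\hat g$ has the required properties. ∎

## B Useful Lemmas

The first lemma collects known results. Part (i) is due to Fogelsanger (1988); a proof is also given by Cruickshank, Jackson and Tanigawa (2024). Parts (ii) and (iii) are standard (Whiteley, 1996). These three properties are all that we use about rigidity.

**Lemma 3 (Generic Rigidity).**

*(i) Consider a nonempty finite set of triangles in which every edge lies in an even number of triangles, and suppose that no proper nonempty subset has this property. Then its graph is generically rigid in $\mathbb R^3$.*

*(ii) If two graphs are generically rigid in $\mathbb R^3$ and share at least three vertices, then their union is generically rigid in $\mathbb R^3$.*

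*(iii) A graph with $v\ge3$ vertices that is generically rigid in $\mathbb R^3$ has at least $3v-6$ edges.*

**Lemma 4 (Variance of the Chain Estimator).** *Let $R\in[-1,1]^I$ be fixed, let $t$ be as in Scheme B, and let $q\ge n^{-\gamma+\eta/2}$. Form $\hat g$ from (2.1) using $J$ independent layers of rate $q$, as in Scheme B. Then, for every $x$,*
$$E\big(\hat g(x)-(T_R^tR)(x)\big)^2\le2^J\big(n^{-\eta/2}+n^{-1}\big).$$

*Proof.* The layers are independent, so $\hat g(x)$ is unbiased. Index the $J$ factors by $\phi$, and let $x^\phi$ be the cell at which factor $\phi$ is evaluated. For two chains starting at $x$, with cells $x^\phi$ and $\tilde x^\phi$, the expected product of the sampling weights is
$$\prod_\phi\Big(1+(q^{-1}-1)\,\mathbb 1\{x^\phi=\tilde x^\phi\}\Big).$$
For a set $\Psi$ of factors, let $\nu(\Psi)$ be the number of coordinates $x^l_j$ with $l\ge1$ that they use. Two independent uniform chains agree on all factors in $\Psi$ with probability $n^{-\nu(\Psi)}$. Expanding the product and using $|R|\le1$ gives
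$$\operatorname{Var}\hat g(x)\le\sum_{\Psi\ne\emptyset}q^{-|\Psi|}n^{-\nu(\Psi)}.\tag{B.1}$$

We claim that $|\Psi|\le\nu(\Psi)/\gamma$, except that one may have to be added to the right side when $\nu(\Psi)=Kt$.

Let $a_l\subseteq[K]$ be the set of coordinates of $x^l$ used by $\Psi$. Let $b_l$ count the factors in $\Psi$ of the form $R((x^{l-1},x^l)^\omega)$. For each of these, the support of $\omega$ is a nonempty subset of $a_l$ different from $[K]$. There are two cases:

- If $a_l=[K]$, then $b_l\le2^K-2=|a_l|/\gamma$.
- If $a_l\ne[K]$, then $b_l\le2^{|a_l|}-1\le|a_l|/\gamma$. Indeed, $(2^i-1)/i$ increases in $i$, and $(2^{K-1}-1)/(K-1)\le(2^K-2)/K$.

Summing over $l$ proves the claim if $\Psi$ omits the terminal factor $R(x^t)$. It also proves the claim if $\nu(\Psi)=Kt$.

In the remaining case, $a_t=[K]$, and there is some $1\le l<t$ with $a_l\ne[K]$ and $a_{l+1}=[K]$. Choose $j\notin a_l$. Every factor counted by $b_{l+1}$ has $\omega_j=1$. Hence
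$$b_{l+1}\le2^{K-1}-1\le K/\gamma-1.$$
This slack absorbs the terminal factor and proves the claim.

Put $\lambda=nq^{1/\gamma}$. Since $\gamma\le1$, we have $\lambda\ge n^{\eta/2}$ and $q^{-1}\le n$. Every nonempty $\Psi$ has $\nu(\Psi)\ge1$. Each term of (B.1) is thus at most $\lambda^{-1}$, or at most $q^{-1}\lambda^{-Kt}\le n^{1-\eta t}\le n^{-1}$. There are fewer than $2^J$ terms. ∎

**Lemma 5 (Short Circuits Are Rare).** *Suppose that Assumption 2 holds.*

*(i) Uniformly in $x$, the probability that $\Omega\cup\{x\}$ contains a circuit through $x$ with at most $D+1$ cells is $o(p)$.*

*(ii) Let $f_0=\lceil2K/\eta\rceil+2$. With probability tending to one, $\Omega$ contains no connected set $A$ with $f_0<|A|\le D$.*

*Proof.* List a connected set of $f$ cells starting from a given cell $x$. For each coordinate of each later cell, record the position in the list at which its value first appeared in that dimension. There are at most $f^{K(f-1)}$ such records. By Lemma 2, each record that comes from a connected set has at most $n^{\gamma(f-2)}$ realizations.

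Put $\zeta=(D+1)^{2K}n^\gamma p$, so that $\zeta\le4^Kn^{-\eta/2}$. For $3\le f\le D+1$, we have $f-1\le2(f-2)$. The expected number of connected sets of size $f$ through $x$ whose other cells lie in $\Omega$ is therefore at most
$$f^{K(f-1)}n^{\gamma(f-2)}p^{f-1}\le p\,\zeta^{f-2}.$$
Summing over $f\ge3$ gives at most $2p\zeta$ for large $n$, which proves (i). Summing over $x$ and over $f_0<f\le D$ gives at most $2n^K\zeta^{f_0-1}\to0$, which proves (ii). ∎

**Lemma 6 (Law of Large Numbers).** *Let $h_x$ be a fixed integrable function of the shocks attached to $x$. Let $Z$ be an independent Bernoulli layer of rate $q\in(0,1]$, with $qn^K\to\infty$. Then $(qn^K)^{-1}\sum_xZ_xh_x\to Eh_x$ in $L^1$.*

*Proof.* Cells with no common coordinate are independent. For bounded $h$, the variance is therefore $O(n^{-1}+(qn^K)^{-1})$. Truncating $h$ changes the average by at most $E|h_x-h_x^{\rm trunc}|$ in $L^1$, which gives the general case. ∎

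## C Proofs for the Applications

### C.1 Proof of Theorem 3

In parts (i) and (iii), we may assume $EF^2<\infty$.

*(i)* Let $Z_x=\mathbb 1\{x\in\Omega\}$ and $\pi_x=EZ_x$, and define
$$H=n^{-K}\sum_x(Z_x/\pi_x-1)\varepsilon_x.$$
As in Appendix A.2, $E[F(1-Z_x)\varepsilon_x]=0$. Design-unbiasedness then gives
$$E[FZ_x\varepsilon_x]=E[F\varepsilon_x]=E[\bar Y\varepsilon_x]=n^{-K}\Gamma_\varepsilon.$$
Since $E[\bar YH]=0$, it follows that
$$E[(F-\bar Y)H]=n^{-2K}\Gamma_\varepsilon\sum_x(\pi_x^{-1}-1)=EH^2.$$
By Cauchy–Schwarz, $E(F-\bar Y)^2\ge EH^2\ge(1-p)\Gamma_\varepsilon/L$.

*(ii)* We have
$$\hat\mu-\bar Y=\frac1{p_1n^K}\sum_x(Z_x-p_1)(Y_x-\hat\Theta_x).$$
Given the array and the pilot, this has mean zero and variance $(1-p_1)\|Y-\hat\Theta\|^2/(p_1n^K)$. The pilot satisfies the conditions of Theorem 1, and $p_1/p\to1$. Hence $L\,E(\hat\mu-\bar Y)^2\to\Gamma_\varepsilon$.

The same variance formula shows that replacing $\hat\Theta$ by $\Theta$ changes $\sqrt L(\hat\mu-\bar Y)$ by $o_P(1)$. Given the shocks, what remains is a sum of independent centered terms. Its conditional variance is $(p/p_1)(1-p_1)\|\varepsilon\|^2$, which tends to $\Gamma_\varepsilon$ in probability by Lemma 6.

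For large $n$, the term for cell $x$ is bounded by $2|\varepsilon_x|/\sqrt L$. For each $\delta>0$, the expected Lindeberg sum is thus at most
$$2E\big[\varepsilon_x^2\,\mathbb 1\{2|\varepsilon_x|>\delta\sqrt L\}\big]\to0.$$
The Lindeberg–Feller theorem, applied conditionally, completes the proof.

*(iii)* Under $P_\rho$, the variables $Y_x$ are orthonormal by (2.2). Let $c_x$ be the conditional expectation of $FY_x$ given $\Omega$ and the auxiliary randomness. Design-unbiasedness gives $Ec_x=E[\bar YY_x]=n^{-K}$.

By Appendix A.4, $c_x=0$ unless $x$ is reachable. Bessel's inequality, Cauchy–Schwarz and (A.8) now give
$$EF^2\ge\sum_xEc_x^2\ge\sum_x\frac{n^{-2K}}{P(x\text{ is reachable})}\ge\frac{1-o(1)}{L}.$$
Finally, $E(F-\bar Y)^2=EF^2-n^{-K}$ and $Ln^{-K}=p\to0$. ∎

### C.2 Proof of Theorem 4

*(i)* Let $Z$ be the second layer, which is independent of the estimated cluster components. For each coordinate of $W$, Theorem 1 gives
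$$E\Big[\frac2L\sum_xZ_x(\hat\Theta_x-\Theta_x)^2\Big]=E\|\hat\Theta-\Theta\|^2\to0.$$
By Cauchy–Schwarz, the sample second moments of the estimated residuals differ by $o_P(1)$ from those of $(\ddot Y_x,\ddot X_x)$. Lemma 6 and the nonsingularity of $Q$ complete the proof.

*(ii)* We match moments. Take $f_0$ from Lemma 5, and let $\chi^{(1)},\dots,\chi^{(f_0)}$ be independent copies of $\chi$. For positive $\lambda_1,\dots,\lambda_{f_0}$ with sum at most $1/2$, define
$$\Theta_x=\sum_r\lambda_r\chi_x^{(r)},\qquad M_i=\sum_r\lambda_r^i.$$
Given the cluster shocks, draw the pairs $(X_x,Y_x)\in\{-1,1\}^2$ independently with
$$P(X_x=a,\ Y_x=b\mid\mathcal U)=\frac{1+(a+b)\Theta_x}4.$$
This law satisfies Assumption 1. Both variables have conditional mean $\Theta_x$, and $E[X_xY_x\mid\mathcal U]=0$. Hence
$$Q=1-M_2>0,\qquad \beta=-\frac{M_2}{1-M_2}.$$

At a point with distinct positive coordinates, the Jacobian of $\lambda\mapsto(M_1,\dots,M_{f_0})$ is a Vandermonde matrix with rescaled rows, so it is invertible. By the inverse function theorem, there are two admissible vectors $\lambda$ with different $M_2$ and equal $M_i$ for every other $i\le f_0$. They define the two laws, and $\beta_0\ne\beta_1$.

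Fix $\Omega$ in the event of Lemma 5(ii), and let $A\subseteq\Omega$ have at most $D$ cells. Each joint probability of $(X_x,Y_x)_{x\in A}$ is a fixed linear combination of the moments $E\prod_{x\in A'}\Theta_x$, with $A'\subseteq A$. These moments are determined by the joint cumulants over subsets of $A$. By independence of the copies and multilinearity,
$$\operatorname{cum}\big((\Theta_x)_{x\in A'}\big)=M_{|A'|}\operatorname{cum}\big((\chi_x)_{x\in A'}\big).$$

The cumulant on the right vanishes if $|A'|=1$. It also vanishes if $A'$ has more than one class. In that case, split $A'$ into two nonempty unions of classes. A subset of $A'$ is a cycle exactly when both of its parts are cycles. By (2.2), all mixed moments factor, so the two groups of signs are independent.

Only connected sets $A'$ remain, and they satisfy $3\le|A'|\le f_0$. For these sizes, $M_{|A'|}$ is the same under both laws. The two laws therefore give the same distribution to the observations in $A$.

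On this event, a statistic $F$ of degree at most $D$ has the same conditional mean $m$ under both laws, given $\Omega$ and the auxiliary randomness. Its two conditional mean squared errors sum to at least
$$(m-\beta_0)^2+(m-\beta_1)^2\ge(\beta_0-\beta_1)^2/2.$$
The event has probability tending to one, which proves the claim. ∎
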